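# Sharp Error Bounds for Combined $m$-Projections of Positive Tensors Using ReLU Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Legendre Tucker rank reduction constrains the natural parameters of a positive tensor one group at a time. We ask when the Kullback–Leibler (KL) error of imposing all groups is at most a constant times the sum of the errors of imposing each group alone. We answer this for arbitrary log-linear models. The bound holds exactly when certain polyhedral cones are nested, and these cones are obtained by replacing the exponential function with the ReLU function. When the bound fails, the same cones give the optimal Hölder exponent, and the loss is either exactly one logarithm or a power. For matrices with any pattern of vanishing many-body parameters, we prove a dichotomy. Either one pass of rank-1 replacements computes the exact projection and the bound holds with constant one, or no bounded number of passes suffices and at least a square root is lost.

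## 1 Introduction

A positive tensor can be simplified by setting some of its natural parameters $\theta$ to zero and taking the closest tensor, in KL divergence, that satisfies these constraints. This is the principle of Legendre decomposition [2] and many-body approximation [3]. Ghalamkari and Sugiyama [1] found patterns of zeros, called *bingos*, that lower the Tucker rank. Their algorithm, Legendre Tucker rank reduction (LTR), treats one mode at a time using the closed-form rank-1 approximation of [4].

For bingos, the total error is at most the sum of the errors of the individual modes (Appendix B), as it is for the truncated higher-order SVD [5]. We ask which other constraints behave in this way. If $D_k(P)$ denotes the KL divergence from $P$ to the $k$th model, when is there a constant $C$ such that

$$D_0(P)\le C\,\big(D_1(P)+\dots+D_q(P)\big)\qquad\text{for all positive }P\,? \tag{1}$$

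The main case is that model $0$ is the intersection of the others. Then (1) is easy for tensors whose entries have bounded ratios. The difficulty comes from entries of very different sizes, as in sparse count data.

We characterize (1), and we determine the optimal exponent when it fails. The key observation is that the divergence from $P$ to a model can be read, up to a constant, from a single truncation $(\log(P/t))_+$. Truncations of members of the model form a finite union of polyhedral cones, so (1) becomes a question about linear inequalities.

The closest work is that of Kenig and Suciu [6] and Kenig [7]. They proved that for saturated conditional independence statements, which are special log-linear models, every exact implication yields a bound of the form (1). Our criterion covers all log-linear models, and we show that their conclusion already fails for hierarchical models on four binary variables.

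Our results have two limitations. The constants depend on the models, and hence on the tensor size. Also, when the exponent is below one, we determine the KL error only up to a logarithmic factor, although the order of the Hellinger error is exact.

## 2 The Proposed Criterion

### 2.1 Problem setup and notation

Let $\Omega=[I_1]\times\dots\times[I_d]$ and $n=|\Omega|$. Functions act on tensors entrywise, and $v_+=\max(v,0)$. Both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm. For positive tensors, put

$$D(P;Q)=\sum_i\Big(P_i\log\frac{P_i}{Q_i}-P_i+Q_i\Big),\qquad H(P;Q)=\sum_i\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\le D(P;Q).$$

A *model* is a linear subspace $V\subseteq\mathbb R^\Omega$ containing the constants. Its tensors form the set $\mathcal B_V=\{e^v: v\in V\}$. Let $D_V(P)$ and $H_V(P)$ be the infima of $D(P;Q)$ and $H(P;Q)$ over $Q\in\mathcal B_V$. Both are homogeneous of degree one in $P$.

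The $\theta$-parameters of $P$ are defined by $\log P_i=\sum_{j\le i}\theta_j$, with the componentwise order on $\Omega$. A *card* is a set $Z\subseteq\Omega\setminus\{(1,\dots,1)\}$, and its model is given by $\theta_j=0$ for $j\in Z$. Bingo spaces and hierarchical models are of this form.

We use the standard properties of the $m$-projection $\pi_VP$ [9]. It is the unique $Q\in\mathcal B_V$ with $P-Q\in V^\perp$. It minimizes $F(Q)=\sum_i Q_i\log Q_i$ over the non-negative points of $P+V^\perp$, and $D_V(P)=D(P;\pi_VP)=F(P)-F(\pi_VP)$. Consequently,

$$D_V(P)=D_{V'}(P)+D_V(\pi_{V'}P)\qquad\text{if }V\subseteq V'. \tag{2}$$

Fix models $V_0\ne\mathbb R^\Omega$ and $V_1,\dots,V_q$, and abbreviate a subscript $V_k$ to $k$. Define

$$\omega_D(\varepsilon)=\sup\Big\{D_0(P):\ P>0,\ \sum_iP_i=1,\ \sum_{k=1}^qD_k(P)\le\varepsilon\Big\},$$

and define $\omega_H$ by replacing every $D$ with $H$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the models. Estimates in $\varepsilon$ are meant as $\varepsilon\to0$.

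### 2.2 The ReLU criterion

**Definition 1 (ReLU cones).** For a model $V$ and $T\subseteq\Omega$, let

$$K_V(T)=\{v_+:\ v\in V,\ v\ge0\text{ on }T,\ v\le0\text{ off }T\},\qquad V^+=\{v_+:v\in V\}=\bigcup_TK_V(T).$$

Each $K_V(T)$ is a polyhedral cone. Since $V$ contains the constants, $V^+$ is stable under $h\mapsto(h-s)_+$ for $s\ge0$. Put $W=V_1^+\cap\dots\cap V_q^+$ and

$$\gamma=\min\big\{s\in[0,1]:\ (h-s\|h\|)_+\in V_0^+\text{ for all }h\in W\big\},\qquad \alpha=1-\gamma. \tag{3}$$

The admissible values of $s$ form the interval $[\gamma,1]$. In particular, $\alpha=1$ if and only if $W\subseteq V_0^+$.

**Theorem 1 (ReLU criterion).**

1. *Inequality (1) holds if and only if*
$$K_1(T)\cap\dots\cap K_q(T)\subseteq K_0(T)\qquad\text{for every }T\subseteq\Omega. \tag{4}$$
2. *In all cases, $\omega_H(\varepsilon)\asymp\varepsilon^\alpha$ and $\varepsilon^\alpha\lesssim\omega_D(\varepsilon)\lesssim\varepsilon^\alpha\log(1/\varepsilon)$.*
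3. *If $\alpha=1$ and (4) fails, then $\omega_D(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$.*
4. *We have $\alpha>0$ if and only if $\overline{\mathcal B_1}\cap\dots\cap\overline{\mathcal B_q}\subseteq\overline{\mathcal B_0}$. For models defined over $\mathbb Q$, the exponent $\alpha$ is rational and computable.*

Thus exact implication among the closed exponential families gives some Hölder bound. Exact implication among the ReLU families $V_k^+$ is equivalent to a linear Hellinger bound.

## 3 Theoretical Analysis

All proofs are given in Appendix A.

### 3.1 Reading the divergence from a single level

For a positive tensor $P$, a model $V$ and $t>0$, put

$$h_t=\big(\log(P/t)\big)_+,\quad T_t=\{i:P_i\ge t\},\quad \delta_t=\operatorname{dist}\big(h_t,K_V(T_t)\big),\quad \rho_t=\operatorname{dist}(h_t,V^+).$$

Let $\phi(x)=\min(x,x^2)$.

**Proposition 1 (Level formula).** *Uniformly over all positive $P$,*

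$$D_V(P)\asymp\sup_{t>0}\,t\,\phi(\delta_t),\qquad H_V(P)\asymp\sup_{t>0}\,t\min(1,\rho_t^2)\asymp\sup_{t>0}\,t\rho_t^2 .$$

*If $\sum_iP_i=1$, then also*

$$D_V(P)\lesssim H_V(P)\log\big(e/H_V(P)\big). \tag{5}$$

The proof decomposes $\pi_VP-P$ into sign-compatible circuits [11]. Applying such a decomposition to a separable convex objective is an idea from integer optimization [12]. Circuits were used to describe closures of exponential families in [13].

### 3.2 Iterated projection and complexity

Theorem 1 restricts any algorithm that projects onto one model at a time. Examples are LTR and the cyclic fitting of context-specific independence models [18].

**Proposition 2 (Iterated projection).** *Let $V_0=V_1\cap\dots\cap V_q$.*

1. *There is $\eta<1$ with $\min_{k\ge1}D_0(\pi_kP)\le\eta D_0(P)$ for all $P$ if and only if (4) holds.*
2. *If there is $r$ such that every $P$ can be carried into $\mathcal B_0$ by at most $r$ applications of $\pi_1,\dots,\pi_q$, then $\alpha=1$.*

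Condition (4) involves exponentially many sets $T$. No polynomial-time test exists unless $\mathrm P=\mathrm{NP}$.

**Proposition 3 (Complexity).** *For models given by rational linear equations, deciding whether (1) holds for some $C$ is coNP-complete.*

**Relationship to earlier error bounds.** For a saturated conditional independence statement, $D_V$ is a conditional mutual information. In that setting the constant is $d^2/4$ in [6] and $d/2$ in [7]. Those bounds do not depend on the alphabet sizes and allow non-saturated conclusions. Exact implications without a linear bound were known for non-saturated statements [6, 8], which are not log-linear.

For rational models with an exact implication, the existence of some rational Hellinger exponent follows from the Łojasiewicz inequality, and [14] gives general estimates. Formula (3) identifies that exponent. Moduli of the form $\varepsilon\log(1/\varepsilon)$ also occur in error bounds for the exponential cone [15].

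### 3.3 Arbitrary cards for matrices

Let $d=2$, and let $Z$ be a nonempty card of many-body indices, so that $i,j\ge2$ for $(i,j)\in Z$. The condition $\theta_{ij}=0$ says that the minor on rows $i-1,i$ and columns $j-1,j$ vanishes.

**Definition 2 (Block).** A *block* is an integer rectangle $[a,a']\times[b,b']$ with $a<a'$, $b<b'$ and $(a,a']\times(b,b']\subseteq Z$. Two blocks *cross* if they can be written as $A\times B$ and $A'\times B'$ with $A\subseteq A'$ and $B'\subseteq B$.

The card $(a,a']\times(b,b']$ of a block says that the corresponding submatrix has rank one. Its $m$-projection is the step used by LTR: replace the submatrix by the product of its row and column sums, divided by its total. Let $V_1,\dots,V_q$ be the models of the maximal blocks. Their intersection $V_0$ is the model of $Z$.

**Theorem 2 (Dichotomy).** *The following are equivalent.*

- (a) *Any two maximal blocks that share an entry cross.*
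- (b) *Applying each of $\pi_1,\dots,\pi_q$ once, in any order, computes $\pi_0$.*
- (c) *A bounded number of these projections carries every positive matrix into $\mathcal B_0$.*
- (d) *Inequality (1) holds with $C=1$.*
- (e) *$\alpha>1/2$.*

The maximal blocks of a bingo card are full horizontal or vertical strips, so (a) holds. Condition (a) also admits combs and rings.

**Relationship to quasi-independence.** The obstruction in our proof consists of two minors that share one entry. This is the double square that appears in Coons and Sullivant's classification of quasi-independence models with rational estimators [16].

## 4 Examples

In each example, all models are given by cards and $V_0$ is the intersection of the others.

**Proposition 4 (A logarithmic loss).** *For $2\times3$ matrices and the two constraints $\theta_{12}=0$ and $\theta_{23}=0$, we have $\omega_H(\varepsilon)\asymp\varepsilon$ and $\omega_D(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$.*

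**Proposition 5 (Arbitrarily small exponents).** *For $3\times(l+1)$ matrices with $l\ge2$, the $l$ zigzag constraints $\theta_{22}=0$, $\theta_{33}=0$, $\theta_{24}=0$, $\theta_{35}=0,\dots$ have*

$$\alpha=\frac1{\lfloor l/2\rfloor+1}.$$

**Proposition 6 (Hierarchical models).** *On four binary variables, let $V_1$ express $X_1\perp X_3\mid X_2,X_4$, let $V_2$ express $X_2\perp X_4\mid X_1,X_3$, and let $V_3$ allow only interactions of order at most two. Then $V_0$ is the four-cycle model, and $0<\alpha\le1/2$.*

The proof exhibits a Boltzmann machine on four units for which both conditional mutual informations are $O(\varepsilon)$. Its divergence from every Boltzmann machine on the four-cycle is nevertheless at least of order $\sqrt\varepsilon$.

## 5 Conclusion

We have characterized when the errors of separate log-linear approximations control the error of their combination, and we have given a polyhedral formula for the optimal exponent. For many-body cards of matrices, linear control holds exactly when the one-pass strategy of LTR is exact. A comparable combinatorial description for higher-order tensors remains open.

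## A Proofs

We use two classical facts.

**Hoffman's bound** [10]. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence, if $A_1,\dots,A_q$ are finite unions of polyhedral cones, then

$$\operatorname{dist}\Big(h,\bigcap_kA_k\Big)\lesssim\max_k\operatorname{dist}(h,A_k). \tag{6}$$

**Conformal decomposition** [11]. A *circuit* of $V^\perp$ is a nonzero vector of minimal support. Every $y\in V^\perp$ is a positive combination of at most $n$ circuits whose nonzero entries have the same signs as the corresponding entries of $y$.

We scale circuits so that their positive entries sum to $1$. Their negative entries then sum to $-1$, and there are finitely many circuits. Let $\kappa>0$ be the least absolute value of a nonzero entry of a circuit.

### A.1 Proof of Proposition 1

We may assume $V\ne\mathbb R^\Omega$. For a circuit $c$, put $\mu_c=\min\{P_i:c_i<0\}$ and

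$$a_c(t)=-\langle c,h_t\rangle=-\sum_ic_i\log\max(P_i,t),\qquad b_c(s)=-\langle c,\log(P+sc)\rangle=-\frac{d}{ds}F(P+sc).$$

The function $b_c$ is decreasing. For $t\le\mu_c$, only the terms of $a_c$ with $c_i>0$ depend on $t$, so

$$0\le a_c(t')-a_c(t)\le\log(t/t')\qquad(0<t'\le t\le\mu_c). \tag{7}$$

Let $\sigma_t$ be the maximum of $0$ and all $a_c(t)$ with $\mu_c\ge t$.

A vector $h\ge0$ that vanishes off $T$ lies in $K_V(T)$ if and only if $h\in V+\mathbb R_{\ge0}^{\Omega\setminus T}$. By Farkas' lemma and conformal decomposition, this means that $\langle c,h\rangle\ge0$ for every circuit whose negative entries lie in $T$. Hoffman's bound therefore gives $\sigma_t\asymp\delta_t$.

**Lower bound for $D_V$.** Suppose $t\le\mu_c$ and $a=a_c(t)>0$, and let $0\le s\le t/3$. If $c_i>0$, then $P_i+sc_i\le\max(P_i,t)(1+s/t)$. If $c_i<0$, then $P_i+sc_i\ge P_i(1-s/t)$. Thus $b_c(s)\ge a-3s/t$. Integrating up to $s=t\min(1,a)/3$ gives

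$$D_V(P)\ge F(P)-F(P+sc)\ge t\,\phi(a)/6 .$$

**Lower bound for $H_V$.** The map $x\mapsto(\log(x^2/t))_+$ is $2/\sqrt t$-Lipschitz, and $(\log(Q/t))_+\in V^+$ for $Q\in\mathcal B_V$. Hence $t\rho_t^2\le4H_V(P)$.

Next let $t\le\mu_c$, and suppose $\|h_{t/e}-v_+\|<1$ for some $v\in V$. Then $v_i>0$ whenever $c_i<0$, so $\langle c,v_+\rangle\ge\langle c,v\rangle=0$. By (7),

$$a_c(t)\le a_c(t/e)\le2\|h_{t/e}-v_+\|.$$

This proves $\rho_{t/e}\ge\min(1,\sigma_t/2)$, and therefore

$$\sup_t t\min(1,\sigma_t^2)\lesssim\sup_tt\min(1,\rho_t^2)\le\sup_tt\rho_t^2\le4H_V(P). \tag{8}$$

**Upper bounds.** Let $Q=\pi_VP$, and take a conformal decomposition $Q-P=\sum_j\lambda_jc^{(j)}$. Fix one term $\lambda c$ and drop the subscript $c$. The tensor $P+\lambda c$ lies entrywise between $P$ and $Q$. Hence $\kappa\lambda<\mu$ and $b(\lambda)\ge-\langle c,\log Q\rangle=0$. A termwise comparison also gives

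$$b(s)\le a(\kappa s)\qquad(0<s\le\lambda). \tag{9}$$

Put $g=F(P)-F(P+\lambda c)=\int_0^\lambda b(s)\,ds$ and $\nu=\min\{P_i:c_i\ne0\}$. We claim that some $t\le\mu$ satisfies $a(t)>0$ and

$$g\lesssim t\,\phi(a(t)),\qquad\min(\lambda,\lambda^2/\nu)\lesssim t\min(1,a(t)^2). \tag{10}$$

*Case $\kappa\lambda\le e\nu$.* Take $t=\nu$. All terms of the following sum are non-negative, so

$$a(\nu)=b(0)\ge b(0)-b(\lambda)=\sum_ic_i\log\Big(1+\frac{\lambda c_i}{P_i}\Big)\ge\kappa\log\Big(1+\frac{\kappa\lambda}\nu\Big)\gtrsim\frac\lambda\nu .$$

Thus $\lambda\lesssim\nu\min(1,a(\nu))$. Together with $g\le\lambda a(\nu)$, this gives (10).

*Case $\kappa\lambda>e\nu$.* Take $t=\kappa\lambda/e$. Since $\nu<t<et<\mu$, an index attaining $\nu$ has $c_i\ge\kappa$. Therefore

$$a(t)\ge a(et)+\kappa\ge b(\lambda)+\kappa\ge\kappa.$$

By (7) and (9), $b(s)\le a(t)+\log(\lambda/s)$, so $g\le\lambda(a(t)+1)$. Since $\lambda\asymp t$ and $a(t)\ge\kappa$, (10) follows.

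Increments of a convex function are superadditive over steps of the same sign. Applying this to each entry gives $D_V(P)\le\sum_jg_j$. By (10), $D_V(P)\lesssim\sup_tt\,\phi(\sigma_t)$.

If $P_i\ne Q_i$, then $|P_i-Q_i|\le n\lambda_j$ for some $j$ with $c_i^{(j)}\ne0$. Hence

$$\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\le\min\Big(|P_i-Q_i|,\frac{|P_i-Q_i|^2}{P_i}\Big)\le n^2\min\Big(\lambda_j,\frac{\lambda_j^2}{\nu_j}\Big).$$

By (10), $H_V(P)\lesssim\sup_tt\min(1,\sigma_t^2)$, which closes the chain (8).

**Proof of (5).** Let $\sum_iP_i=1$, so that $H_V(P)\le1$. If $\delta_t\le1$, then $t\phi(\delta_t)\lesssim H_V(P)$ by (8). If $\delta_t>1$, then (8) gives $t\lesssim H_V(P)$, while $\delta_t\le\|h_t\|\le\log(1/t)$. In both cases $t\phi(\delta_t)\lesssim H_V(P)\log(e/H_V(P))$. $\square$

### A.2 Proof of Theorem 1

**Sufficiency of (4).** By (4) and (6),

$$\operatorname{dist}(h_t,K_0(T_t))\lesssim\max_{k\ge1}\operatorname{dist}(h_t,K_k(T_t))$$

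for every $t$. Since $\phi(Cx)\le C^2\phi(x)$ for $C\ge1$, Proposition 1 gives (1).

**Test tensors.** Let $h\in W$ with $\|h\|=1$, and choose $v_k\in V_k$ with $(v_k)_+=h$. Put

$$N=\log(qn/\varepsilon),\qquad P=\exp\Big(N\min_{k\ge1}v_k\Big).$$

Where $h>0$, we have $P=e^{Nv_k}$. Elsewhere, $P\le e^{Nv_k}\le1$. Hence $H_k(P)\le D_k(P)\le n$ for $k\ge1$. The total mass of $P$ lies in $[e^N,ne^N]$, so normalizing gives

$$\omega_D(\varepsilon)\gtrsim\varepsilon D_0(P),\qquad\omega_H(\varepsilon)\gtrsim\varepsilon H_0(P). \tag{11}$$

This remains true if we halve some entries at which $h=0$.

**Necessity of (4).** Suppose $h\in\bigcap_{k\ge1}K_k(T)\setminus K_0(T)$, scaled so that $\|h\|=1$. Choose each $v_k$ equal to $h$ on $T$ and non-positive off $T$. Halve the entries of the test tensor off $T$. Then $T_1=T$ and $h_1=Nh$, so Proposition 1 gives $D_0(P)\gtrsim N$. By (11),

$$\omega_D(\varepsilon)\gtrsim\varepsilon\log(1/\varepsilon).$$

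This proves part 1 and the lower bound in part 3.

**Upper bounds in parts 2 and 3.** These are trivial if $\alpha=0$, so assume $\alpha>0$. Let $P$ be normalized with $\sum_{k\ge1}H_k(P)\le\varepsilon$. For $t\ge1$, we have $h_t=0$. For $t<1$, put $u=t^{1/\alpha}$ and $L=\log(1/u)$. Then

$$\|h_u\|\le L,\qquad h_t=(h_u-\gamma L)_+ .$$

By Proposition 1 and (6), there is $w\in W$ with $r:=\|w-h_u\|\lesssim\sqrt{\varepsilon/u}$. Since $\|w\|\le L+r$, definition (3) gives $(w-\gamma(L+r))_+\in V_0^+$. This vector is within $2r$ of $h_t$. Hence

$$t\min\big(1,\operatorname{dist}(h_t,V_0^+)^2\big)\lesssim u^\alpha\min(1,\varepsilon/u)\le\varepsilon^\alpha .$$

Proposition 1 yields $\omega_H(\varepsilon)\lesssim\varepsilon^\alpha$. The bound on $\omega_D$ follows from $H_k\le D_k$ and (5).

**Lower bounds in part 2.** If $\gamma=0$, take $P=1/n+xc$, where $c$ is a circuit of $V_0^\perp$ and $x>0$ is small. Comparison with the uniform tensor gives $D_k(P)\lesssim x^2$. Since $\langle c,\log P\rangle\asymp x$, inequality (8) at $t=1/(2n)$ gives $D_0(P)\ge H_0(P)\gtrsim x^2$.

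If $\gamma>0$, define

$$\psi(s)=\max\big\{\operatorname{dist}((h-s)_+,V_0^+):\ h\in W,\ \|h\|=1\big\}.$$

This function is continuous, positive on $[0,\gamma)$ and zero at $\gamma$. Its graph is defined by a first-order formula in linear inequalities. By Fourier–Motzkin elimination, $\psi$ is therefore piecewise linear with finitely many pieces. So there is $\beta>0$ with $\psi(\gamma-x)=\beta x$ for all small $x>0$.

Take $s=\gamma-1/N$, a maximizing $h$, and its test tensor. At $t=e^{Ns}$ we have $h_t=N(h-s)_+$, whose distance from $V_0^+$ is $\beta$. Hence

$$D_0(P)\ge H_0(P)\gtrsim e^{\gamma N}\asymp\varepsilon^{-\gamma}.$$

Now (11) gives both lower bounds.

**Part 4.** The function $H_V$ extends continuously to the closed simplex, where it vanishes exactly on $\overline{\mathcal B_V}$. By compactness, $\omega_H(\varepsilon)\to0$ if and only if the stated inclusion holds. By part 2, this is equivalent to $\alpha>0$.

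For rational models, restrict (3) to $\|h\|=1$. Fourier–Motzkin elimination then computes a description of $[\gamma,1]$ by rational linear inequalities. $\square$

### A.3 Proof of Proposition 2

By (2), $D_0(\pi_kP)=D_0(P)-D_k(P)$. Part 1 therefore follows from Theorem 1.

For part 2, let $P=P^{(0)}$ be normalized with $\sum_{k\ge1}H_k(P)\le\varepsilon$. Let $P^{(j)}$ be the successive projections, which are also normalized, and put $L=\log(1/\varepsilon)$. We show by induction that $H(P;P^{(j)})\lesssim\varepsilon L^j$.

Given this bound for $j$, the triangle inequality for $\sqrt H$ gives $H_k(P^{(j)})\lesssim\varepsilon L^j$. If the next projection is $\pi_k$, then (5) gives

$$H(P^{(j)};P^{(j+1)})\le D_k(P^{(j)})\lesssim\varepsilon L^{j+1},$$

which completes the induction. Thus $\omega_H(\varepsilon)\lesssim\varepsilon L^r$, and Theorem 1 forces $\alpha=1$. $\square$

### A.4 Proof of Proposition 3

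Condition (4) fails exactly when there are a set $T$ and a circuit $c$ of $V_0^\perp$, with negative entries in $T$, such that $\langle c,h\rangle\le-1$ for some $h\in\bigcap_{k\ge1}K_k(T)$. The pair $(T,c)$ has polynomial size and can be checked by linear programming. So the problem is in coNP.

For hardness, take a 3-CNF formula. Introduce coordinates $a,b$, and let $V_0=\{v:v_a=v_b\}$. For each $p\in\{a,b\}$ and each literal $z$, introduce two coordinates $pz$ and $pz'$. For each $p$, we take one model for each of the equations

$$v_{pz}=v_{pz'},\qquad 2v_p=v_{pz}+v_{p\bar z},\qquad v_a-v_b+\sum_{z\in\Gamma}(v_{pz}-v_{pz'})=0,$$

where $z$ ranges over literals and $\Gamma$ over clauses.

Suppose the formula is unsatisfiable, and let $h\in W$. If $h_p>0$ for some $p\in\{a,b\}$, the second equation gives, for each variable, a literal $z$ with $h_{pz}>0$. Set these literals to false. Some clause consists entirely of them, and its equation, together with the first, forces $h_a=h_b$. This equality also holds if $h_a=h_b=0$. Thus $W\subseteq V_0$, which implies (4).

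Suppose instead that there is a satisfying assignment. Put $h_a=1/2$, put $h_{az}=h_{az'}=1$ for false literals $z$, and put $h=0$ elsewhere. Then $h$ satisfies the first two kinds of equation. Each clause equation can be satisfied by lowering one zero coordinate $pz$ to $-1/2$. Hence $h\in W\setminus V_0^+$, and (4) fails. $\square$

### A.5 Proof of Theorem 2

**(a) implies (b) and (d).** We show that the projection for one maximal block $R=A\times B$ does not increase the error of another, $R'=A'\times B'$. This is clear if they are disjoint. Otherwise, after transposing if necessary, $A\subseteq A'$ and $B'\subseteq B$.

For $(i,j)\in A\times B'$, the projection replaces $P_{ij}$ by $w_i\sum_{i'\in A}P_{i'j}$, where $w$ is the vector of normalized row sums of $P|_R$. It leaves the rest of $R'$ unchanged. It therefore multiplies $P|_{R'}$ on the left by a column-stochastic matrix $S$ with no zero row. If $Q$ is positive of rank one, then so is $SQ$, and the log-sum inequality gives $D(SP|_{R'};SQ)\le D(P|_{R'};Q)$. This proves the assertion.

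Each error vanishes after its own projection and then remains zero. One pass thus ends in $\mathcal B_0\cap(P+V_0^\perp)=\{\pi_0P\}$. By (2), $D_0(P)$ is the sum of the errors of the steps. The step for block $k$ has error at most $D_k(P)$, which proves (d).

**(b) implies (c), and each of (c) and (d) implies (e).** The first implication is immediate. The others follow from Proposition 2 and Theorem 1.

**(e) implies (a).** Suppose that maximal blocks $R=A\times B$ and $R'=A'\times B'$ meet but do not cross. If $A\subseteq A'$, then $A\times(B\cup B')$ is a block. Maximality then gives $B'\subseteq B$, so the blocks cross. By symmetry, there is no inclusion between $A$ and $A'$ or between $B$ and $B'$.

Reversing the rows or columns preserves adjacent minors, so we may assume

$$R=[a_1,a_3]\times[b_1,b_3],\qquad R'=[a_2,a_4]\times[b_2,b_4],$$

with $a_1<a_2\le a_3<a_4$ and $b_1<b_2\le b_3<b_4$. By maximality of $R$, there are $i_0\in(a_1,a_3]$ and $j_0\in(b_1,b_3]$ with

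$$(a_3+1,j_0)\notin Z,\qquad(i_0,b_3+1)\notin Z. \tag{12}$$

Let $I=[i_0,a_3]$ and $J=[j_0,b_3]$. For small $s>0$, define

$$Q_{ij}=s^{\mathbf 1[i\in I]+\mathbf 1[j\in J]},\qquad P_{ij}=Q_{ij}\exp\big(\mathbf 1[i\ge i_0,\ j\ge j_0]\big).$$

The matrix $Q$ has rank one, and the only nonzero many-body parameter of $P$ is $\theta_{i_0j_0}$. A block whose card omits $(i_0,j_0)$ has error zero. By (12), a block whose card contains $(i_0,j_0)$ extends neither beyond row $a_3$ nor beyond column $b_3$. On such a block, $P$ and $Q$ differ only within $I\times J$, where their entries are $es^2$ and $s^2$. Hence $\sum_{k\ge1}D_k(P)\lesssim s^2$.

Consider the linear form

$$\Lambda(v)=(v_{a_1b_1}-v_{a_1b_3}-v_{a_3b_1}+v_{a_3b_3})-(v_{a_3b_3}-v_{a_3b_4}-v_{a_4b_3}+v_{a_4b_4}).$$

It vanishes on $V_0$, and $\Lambda(\log P)=1$. The entry $(a_3,b_3)$ cancels, and $P\ge s$ at the six remaining entries. Every member of $\mathcal B_0$ differs from $P$ by a factor of at least $e^{1/6}$ at one of these six. Thus $H_0(P)\gtrsim s$. The mass of $P$ is $\asymp1$, so $\alpha\le1/2$. $\square$

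### A.6 Proof of Proposition 4

The two equations are $v_{11}=v_{12}$ and $v_{12}+v_{23}=v_{13}+v_{22}$. If $h\in W$, then $h_{11}=h_{12}$ and $h=v_+$ for some $v\in V_2$. Resetting $v_{11}$ to $v_{12}$ shows that $h\in V_0^+$. Hence $\alpha=1$.

Write $\mathbf 1_{ij}$ for a unit tensor, and take $T=\{(1,1),(2,3)\}$ and $h=\mathbf 1_{23}$. The vectors $\mathbf 1_{23}\in V_1$ and $\mathbf 1_{23}-\mathbf 1_{12}\in V_2$ show that $h\in K_1(T)\cap K_2(T)$. A vector witnessing $h\in K_0(T)$ would have $v_{12}=v_{11}=0$, and hence $1=v_{13}+v_{22}\le0$. So (4) fails, and Theorem 1 applies. $\square$

### A.7 Proof of Proposition 5

Let $u_0,\dots,u_l$ be the positions in the middle row. The $j$th equation is

$$v(u_j)-v(u_{j-1})=v(y_j)-v(x_j),$$

where $x_j$ and $y_j$ occur in no other equation. Put $k=\lfloor l/2\rfloor$, $\tau=1/(k+1)$ and $s=k\tau=1-\tau$. We prove that $\gamma=s$.

**Lower bound.** Choose $v\in V_0$ with $v(u_j)=\tau|j-k|$ and $\{v(x_j),v(y_j)\}=\{s,1\}$. For small $\eta>0$, obtain $h$ from $v$ by lowering the value at $y_k$ by $\eta$. Only the $k$th equation fails, and it is restored by lowering the zero at $u_k$. Thus $h\in W$ and $\|h\|=1$.

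The sum of the first $2k$ equations is violated by $h$ and involves only positions where $h\ge s-\eta$. Hence $(h-s')_+\notin V_0^+$ for $0\le s'<s-\eta$. Letting $\eta\to0$ gives $\gamma\ge s$.

**Upper bound.** Let $h\in W$ with $\|h\|=1$. Put $\bar h=\max(h,s)$, and call a position *high* if $h>s$ there. It suffices to find $v\in V_0$ with $v\le\bar h$ and equality at high positions, because then $(v-s)_+=(h-s)_+$.

Put $w_j=\bar h(y_j)-\bar h(x_j)\in[-\tau,\tau]$. Draw an arc $u_{j-1}\to u_j$ of weight $w_j$ if $y_j$ is high. Draw an arc $u_j\to u_{j-1}$ of weight $-w_j$ if $x_j$ is high. Suitable values at the positions $x_j,y_j$ exist if and only if

$$v(u')\ge v(u)+w\qquad\text{for every arc }u\to u'\text{ of weight }w .$$

All cycles have weight zero. This system of difference constraints, with the required bounds on the middle row, is therefore feasible unless some simple directed path from a high $u$ to some $u'$ satisfies

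$$h(u)+(\text{weight of the path})>\bar h(u').$$

Suppose such a path exists. A vector of $V_j$ with positive part $h$ satisfies the arcs of the $j$th equation. So, along any arc $p\to p'$ of weight $w$, the inequality $h(p)>0$ implies $h(p')\ge h(p)+w$. If the running sum along the path, started at $h(u)$, stayed positive, its final value would be at most $h(u')$, a contradiction.

The running sum therefore falls from above $k\tau$ to at most $0$, and then rises above $k\tau$ again. This needs at least $2k+2>l$ arcs, which is impossible. $\square$

### A.8 Proof of Proposition 6

Write the states as $x\in\{\pm1\}^4$. Geiger, Meek and Sturmfels [17, Theorem 3.4 and Section 4] show that the closure of the four-cycle model is cut out by two families of binomials. The first consists of the eight quadrics of the two independence statements. The second consists of eight quartics, one for each edge $ij$ of the cycle and each sign. Each quartic is the no-three-way-interaction binomial on the three-dimensional cube $\{x_i=\pm x_j\}$.

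A polynomial of degree at most two retains that property on each such cube. The quartics therefore vanish on $\overline{\mathcal B_3}$, and Theorem 1 gives $\alpha>0$.

For the upper bound, put

$$\ell=\tfrac12(x_1x_2-x_3x_4),\quad w=\tfrac12(x_2x_3-x_1x_4),\quad f=\tfrac12(x_1x_3+x_2x_4),\quad P=s^{1-\ell}e^{f},$$

with $s>0$ small. Then $P\in\mathcal B_3$, its mass is $\asymp1$, and $\ell,w\in V_0$. The functions $x_2x_4+w\in V_1$ and $x_1x_3-w\in V_2$ differ from $f$ by

$$\pm\tfrac12(x_1x_3-x_2x_4)(1-x_1x_2).$$

This vanishes unless $\ell=-1$, where $P\asymp s^2$. Hence $D_1(P)+D_2(P)\lesssim s^2$.

On the other hand, $f\in V_0^\perp$ and $\langle f,\log P\rangle=8$. The function $f$ equals $\pm1$ at the eight states with $\ell=0$, where $P\asymp s$, and it vanishes elsewhere. Every member of $\mathcal B_0$ thus differs from $P$ by a factor of at least $e$ at one of these states. So $H_0(P)\gtrsim s$, and $\alpha\le1/2$. $\square$

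## B Theoretical Remarks

**Bingo spaces of any order.** The mode-$k$ bingo space requires the rows in prescribed groups of the mode-$k$ expansion to be proportional. Its $m$-projection replaces each group by its rank-1 approximation. As in A.5, this applies a stochastic matrix along mode $k$. That linear map preserves the bingo spaces of the other modes, so it does not increase their errors. Equation (2) then gives (1) with $C=1$.

**Base measures.** Multiplying both arguments of $D$ or $H$ by a fixed positive tensor changes the value by a bounded factor. Theorem 1 therefore applies to any exponential families on $\Omega$ that have a positive distribution in common.
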